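\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\pr}{\mathbb P}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Var}{\mathbb V}
\DeclareMathOperator{\Normal}{\mathsf{Normal}}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\bK}{\mathbf K}
\newcommand{\bX}{\bm X}
\newcommand{\dmin}{\delta_{\min}}
\newcommand{\dmax}{\delta_{\max}}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{\bf The Two-Step Nonparametric Estimator of CoVaR:\\ A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
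\maketitle

\begin{abstract}
\noindent
CoVaR measures systemic risk by a quantile of one loss, given that several other losses equal their own quantiles. Huang (2023) estimates it by evaluating a kernel conditional quantile at the sample quantiles. The main theorem of that paper states that the estimator is asymptotically normal, with the bias and variance it would have if the true quantiles were used. We give a short, self-contained proof for every dimension and every bandwidth sequence that the theorem allows. The distribution function of the estimator is determined by the sign of one weighted sum, and the weights depend only on the conditioning losses. Given those losses, the error from the first step is a sum of independent terms, and its second moment shows that it is negligible. The proof needs no estimators of derivatives, no law of the iterated logarithm and no empirical process theory. It also widens the admissible range of bandwidths.
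\end{abstract}

\section{Introduction}\label{sec:intro}

Losses spread through a financial network, so the risk of one institution depends on the state of the others. The CoVaR of \citet{AB16} expresses this dependence as a quantile of one institution's loss, given that a second institution's loss equals its value-at-risk. \citet{Huang23} studies the version in which $m$ institutions are at their value-at-risk together.

The conditioning event has probability zero, and its location is unknown. \citet{Huang23} therefore estimates the $m$ quantiles by order statistics, and then computes a kernel conditional quantile at the estimated point from the same sample. The main result, Theorem~3 of that paper, is a central limit theorem in whose limit the first step does not appear.

The difficulty is that every kernel weight depends on all $n$ observations. The original proof treats the numerator and the denominator of the kernel distribution function separately and splits each into three errors. It controls the first step by a Taylor expansion in the estimated quantile, moment formulas for kernel estimators of derivatives, and the law of the iterated logarithm. We replace this analysis with two observations.

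\textit{Why condition on the covariates?} The sample quantiles are computed from the conditioning losses, which we call the covariates, and do not involve the response. Once the covariates are given, the weights are constants and the responses are independent. The second moment of the first-step error can then be written down at the estimated point itself. No bound that is uniform over the possible points is needed.

\textit{Why work with a single sum?} The estimator of the conditional $\beta$-quantile is at most $y$ exactly when a weighted sum of the residuals $\I\{Y_i\le y\}-\beta$ is positive. For $y$ near CoVaR, these residuals have small conditional means throughout the kernel window. This extra small factor is lost when the numerator and the denominator are separated. With it, the plain Lipschitz bound on the kernel is sufficient.

Together these observations reduce the effect of the first step to one inequality, Equation~\eqref{eq:key}. What remains is the central limit theorem for bounded independent variables. We use no lemma of \citet{Huang23}.

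\subsection{Literature Review}

One line of work concerns the \textit{estimation of CoVaR from simulated data}. For $m=1$, \citet{HLH22} introduce a batching estimator with rate $n^{-1/3}$. The estimator of \citet{Huang23} allows any $m$ and attains the rate $n^{-2/(m+4)}$. A predecessor for conditional means is the kernel estimator of quantile sensitivities of \citet{LH09}. We know of no proof of Huang's theorem other than the original one. Table~\ref{tab} compares it with ours.

A second line concerns \textit{kernel conditional quantiles at a known point}; see \citet{Samanta89} and Chapter~6 of \citet{LR07}. Two of our steps are standard there. One is to turn an event about a quantile into an event about a distribution function, as in Section~2.3 of \citet{Serfling80} and in \citet{Huang23}. The other is to merge the numerator and the denominator into a sum of residuals; \citet{Merai26} is a recent example. Our Lemma~\ref{lem:clt} belongs to this classical theory and is proved here for completeness.

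A third line concerns \textit{weights that depend on the whole sample}. \citet{Stute84,Stute86} studies kernel weights built from the ranks of the covariates. A general way to remove an estimated parameter is to prove stochastic equicontinuity through entropy bounds, as in \citet{VW07}. We use instead the independence of the responses given the covariates. This idea comes from the theory of induced order statistics \citep{Bhattacharya74}; see \citet{BG90} for conditional quantiles. Our contribution is to show that this idea, applied to the change in the residual sum, settles the two-step problem with a single moment bound, even when the bandwidths have different orders.

\begin{table}[ht]
\centering\small
\caption{Comparison of the Two Proofs}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
 & \citet{Huang23} & This paper\\
\midrule
Lemmas & seven & three\\
Terms analyzed & six errors and a random denominator & two sums\\
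Input on sample quantiles & law of the iterated logarithm & Chebyshev's inequality\\
Control of the first step & Taylor expansion, derivative estimators & one conditional moment\\
Lower restriction on a common $b_n$ & $nb_n^{m+2}\to\infty$ & $nb_n^{\max\{m,2\}}\to\infty$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:problem} gives the notation and the assumptions. Section~\ref{sec:est} defines the estimator and states the results, and Section~\ref{sec:concl} concludes. The proofs are in the appendices. The proof of the main theorem consists of Equations~\eqref{eq:sign} and~\eqref{eq:r} and Appendices~\ref{app:weights}, \ref{app:first}, \ref{app:clt} and~\ref{app:main}.

\section{Problem Formulation}\label{sec:problem}

Let $X=(X_1,\ldots,X_m)^\top$ and $Y$ have joint density $f(x,y)$, and write
\[
f_X(x)=\int_\R f(x,v)\dd v,\qquad g(x,y)=\int_{-\infty}^y f(x,v)\dd v .
\]
Where $f_X(x)>0$, the conditional distribution function is $F_{Y|X}(y|x)=g(x,y)/f_X(x)$ and the conditional density is $f_{Y|X}(y|x)=f(x,y)/f_X(x)$. Fix $\alpha_1,\ldots,\alpha_m,\beta\in(0,1)$. Let $q=(q_1,\ldots,q_m)^\top$, where $q_j$ is the $\alpha_j$-quantile of $X_j$. The target $\theta=\mathrm{CoVaR}_{\alpha,\beta}$ is defined by
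\[
F_{Y|X}(\theta|q)=\beta .
\]
We observe independent copies $(\bX_i,Y_i)$, $i=1,\ldots,n$, of $(X,Y)$, with $\bX_i=(X_{i,1},\ldots,X_{i,m})^\top$.

For a kernel $K$ and positive bandwidths $\delta_n=(\delta_{n,1},\ldots,\delta_{n,m})^\top$, put
\[
\bK(u)=\prod_{j=1}^mK(u_j),\qquad
W_i(x)=\prod_{j=1}^mK\Big(\frac{x_j-X_{i,j}}{\delta_{n,j}}\Big),\qquad
\Delta_n=\prod_{j=1}^m\delta_{n,j},\qquad N=n\Delta_n .
\]
We write $\dmin$ and $\dmax$ for the smallest and largest of the $\delta_{n,j}$, $\odot$ for the coordinatewise product, and $\Phi$ for the standard normal distribution function. Limits are taken as $n\to\infty$, and $\Rightarrow$ denotes convergence in distribution.

\begin{assumption}\label{as:dist}
On a neighborhood $\mathcal X\times\mathcal Y$ of $(q,\theta)$, the densities $f_X$ and $f$ are positive and continuous, and $g(x,y)$ is continuous in $x$.
\end{assumption}

\begin{assumption}\label{as:kernel}
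$K$ is a symmetric Lipschitz probability density that vanishes outside an interval $[-a,a]$.
\end{assumption}

\begin{assumption}\label{as:band}
$\dmax\to0$ and $N\to\infty$.
\end{assumption}

Each of these follows from the assumption with the same number in \citet{Huang23}. In particular, the kernel there has compact support and a bounded derivative. We do not need the global continuity and integrability conditions on the derivatives of $g$ imposed there.

\begin{assumption}\label{as:taylor}
The functions $f_X$ and $g(\cdot,\theta)$ have second-order Taylor expansions at $q$, with remainder $o(\|x-q\|^2)$.
\end{assumption}

Assumption~\ref{as:taylor} holds if the two functions are twice differentiable at $q$. It is implicit in \citet{Huang23}: the statement of Theorem~3 contains their second derivatives, and the proof of Lemma~4 uses these expansions. Remark~\ref{rem:taylor} shows that the theorem can fail if one only assumes that the derivatives in its statement exist.

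\section{The Two-Step Nonparametric Estimator}\label{sec:est}

The estimator of \citet{Huang23} is computed as follows.
\begin{description}
\item[Step 1.] Let $\hat q_j$ be the $\lceil\alpha_jn\rceil$-th smallest of $X_{1,j},\ldots,X_{n,j}$, and put $\hat q=(\hat q_1,\ldots,\hat q_m)^\top$.
\item[Step 2.] Put
\[
\hat F_n(y)=\frac{\sum_{i=1}^nW_i(\hat q)\,\I\{Y_i\le y\}}{\sum_{i=1}^nW_i(\hat q)},
\qquad \hat Y=\min\{y:\hat F_n(y)>\beta\}.
\]
\end{description}
If all the weights vanish, $\hat F_n$ and $\hat Y$ may be defined arbitrarily. Our proofs apply unchanged if $\hat Y$ is defined with $\ge$ in place of $>$.

\subsection{Consistency}

We first record how much Step~1 changes the weights. Let
\[
B_n=\{x:\ |x_j-q_j|\le(a+1)\delta_{n,j}\text{ for all }j\}
\]
be an enlarged kernel window, and define
\[
M_n=\#\{i:\bX_i\in B_n\},\qquad \epsilon_n=\frac{\|\hat q-q\|}{\dmin},\qquad d_i=W_i(\hat q)-W_i(q).
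\]
Since $K$ is bounded and Lipschitz, $\bK$ is Lipschitz with some constant $L$. The following lemma is proved in Appendix~\ref{app:weights}.

\begin{lemma}\label{lem:weights}
Under Assumptions~\ref{as:dist}--\ref{as:band}, $\epsilon_n^2=\cO_p\big(1/(n\dmin^2)\big)$ and $M_n=\cO_p(N)$. On the event $\{\epsilon_n\le1\}$,
\begin{equation}\label{eq:lip}
|d_i|\le L\epsilon_n\,\I\{\bX_i\in B_n\},\qquad i=1,\ldots,n .
\end{equation}
\end{lemma}

Consistency follows directly; see Appendix~\ref{app:cons}. The next theorem contains Theorems~1 and~2 of \citet{Huang23}, which assume the stronger condition $N\dmin^2\to\infty$. It is not needed for asymptotic normality.

\begin{theorem}\label{thm:cons}
Let Assumptions~\ref{as:dist}--\ref{as:band} hold and let $n\dmin^2\to\infty$. Then $\hat F_n(y)\to F_{Y|X}(y|q)$ for each $y\in\mathcal Y$, and $\hat Y\to\theta$, both in probability.
\end{theorem}

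\subsection{Asymptotic Normality}

Put $f_0=f(q,\theta)$ and $h(x)=g(x,\theta)-\beta f_X(x)$. The definition of $\theta$ says that $h(q)=0$. The bias and variance constants are
\begin{equation}\label{eq:const}
\mu_j=-\frac{\partial_j^2h(q)}{2f_0}\int_\R t^2K(t)\dd t,\qquad
\sigma_Y^2=\frac{\beta(1-\beta)f_X(q)}{f_0^2}\Big[\int_\R K^2(t)\dd t\Big]^m,
\end{equation}
where $\partial_j=\partial/\partial x_j$. These are the constants of \citet{Huang23}, because $g(q,\theta)=\beta f_X(q)$ and $f_0=f_X(q)f_{Y|X}(\theta|q)$ give
\[
-\frac{\partial_j^2h(q)}{2f_0}=\frac{g(q,\theta)\,\partial_j^2f_X(q)-f_X(q)\,\partial_j^2g(q,\theta)}{2f_X^2(q)f_{Y|X}(\theta|q)},
\qquad \frac{f_X(q)}{f_0^2}=\frac1{f_X(q)f_{Y|X}^2(\theta|q)} .
\]

Fix $z\in\R$ and define
\[
y_n=\theta+\frac z{\sqrt N},\qquad \xi_i=\I\{Y_i\le y_n\}-\beta,\qquad
S_n(x)=\frac1{\sqrt N}\sum_{i=1}^nW_i(x)\,\xi_i .
\]
If $S_n(\hat q)\ne0$, then the weights do not all vanish, and $S_n(\hat q)$ has the sign of $\hat F_n(y_n)-\beta$. Hence
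\begin{equation}\label{eq:sign}
\text{on }\{S_n(\hat q)\neq0\},\qquad \sqrt N(\hat Y-\theta)\le z\iff S_n(\hat q)>0 .
\end{equation}
So it suffices to find the limit law of $S_n(\hat q)$.

The conditional mean of $\xi_i$ given $\bX_i=x$ is $r_n(x)=F_{Y|X}(y_n|x)-\beta$. Since $f$ is continuous at $(q,\theta)$,
\begin{equation}\label{eq:r}
f_X(x)r_n(x)=h(x)+\int_\theta^{y_n}f(x,v)\dd v=h(x)+\frac{zf_0+o(1)}{\sqrt N}
\qquad\text{uniformly in }x\in B_n .
\end{equation}
Assumption~\ref{as:taylor} and $h(q)=0$ give $h(x)=\cO(\|x-q\|)$. As $f_X$ is bounded away from zero near $q$, it follows that
\begin{equation}\label{eq:rho}
\rho_n:=\sup_{x\in B_n}|r_n(x)|=\cO\big(\dmax+N^{-1/2}\big).
\end{equation}

The next lemma bounds the effect of Step~1. It is the main point of the paper, and is proved in Appendix~\ref{app:first}.

\begin{lemma}\label{lem:first}
Let Assumptions~\ref{as:dist}--\ref{as:taylor} hold and let $n\dmin^2\to\infty$. Then
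\[
S_n(\hat q)-S_n(q)=\cO_p\big(\sqrt{\eta_n}\big),\qquad\text{where}\quad
\eta_n=\frac{1+N\dmax^2}{n\dmin^2}.
\]
\end{lemma}

At the true point $q$, the summands of $S_n$ are independent and identically distributed. Computing their mean and variance gives the following lemma; see Appendix~\ref{app:clt}.

\begin{lemma}\label{lem:clt}
Let Assumptions~\ref{as:dist}--\ref{as:taylor} hold and let $\sqrt N\delta_{n,j}^2\to c_j\in[0,\infty)$ for each $j$. Then
\[
S_n(q)/f_0\Rightarrow\Normal\Big(z-\sum_{j=1}^mc_j\mu_j,\ \sigma_Y^2\Big).
\]
\end{lemma}

Inserting the two lemmas into Equation~\eqref{eq:sign} yields Theorem~3 of \citet{Huang23}; see Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:dist}--\ref{as:taylor} hold. Suppose that, for each $j=1,\ldots,m$,
\[
\text{\rm(a)}\ \ n\Delta_n\delta_{n,j}^2\to\infty,\qquad\qquad
\text{\rm(b)}\ \ \sqrt{n\Delta_n}\,\delta_{n,j}^2\to c_j\in[0,\infty).
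\]
Then, with $\mu_j$ and $\sigma_Y^2$ as in Equation~\eqref{eq:const},
\[
\sqrt{n\Delta_n}\,\Big(\hat Y-\mathrm{CoVaR}_{\alpha,\beta}-\sum_{j=1}^m\delta_{n,j}^2\mu_j\Big)\Rightarrow\Normal(0,\sigma_Y^2).
\]
The conclusion also holds if {\rm(a)} is replaced by $\eta_n\to0$.
\end{theorem}

The original statement also lists the condition $\Delta_n\log\log n\to0$, which our proof does not use. The only properties of Step~1 that we use are that $\hat q$ is a function of the covariates and that $\hat q-q=\cO_p(n^{-1/2})$.

\begin{remark}\label{rem:why}
The Lipschitz bound alone would not prove the theorem. Combining Equation~\eqref{eq:lip} with $|\xi_i|\le1$ gives only $S_n(\hat q)-S_n(q)=\cO_p(\sqrt{\Delta_n}/\dmin)$, and $\sqrt{\Delta_n}/\dmin$ never tends to zero when $m\le2$. Conditional independence and Equation~\eqref{eq:rho} improve this bound by a factor of order $\dmax+N^{-1/2}$.
\end{remark}

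\begin{remark}\label{rem:taylor}
The existence of $\partial_j^2f_X(q)$ and $\partial_j^2g(q,\theta)$ cannot replace Assumption~\ref{as:taylor}. Let $X_1,X_2,Z$ be independent standard normal variables, and let $Y=\psi(X)+Z$, where $\psi(x)=x_1^2x_2^2/\|x\|^2$ and $\psi(0)=0$. Take $\alpha_1=\alpha_2=\beta=1/2$ and $\delta_{n,1}=\delta_{n,2}=n^{-1/6}$, so that $q=0$ and $\theta=0$. The function $\psi$ is continuously differentiable and its gradient grows linearly, so the listed assumptions of \citet{Huang23} on the distribution hold, as do those on the bandwidths. Since $h$ vanishes on both axes, $\mu_1=\mu_2=0$. However, $h(x)=-f_0\psi(x)+o(\|x\|^2)$. Using this expansion in Equation~\eqref{eq:mean}, with the rest of the proof unchanged, shows that the limit law has mean $\int\bK(u)\psi(u)\dd u>0$.
\end{remark}

\subsection{Bandwidth Selection}

Suppose that all bandwidths equal $b_n\to0$. Then $\eta_n=1/(nb_n^2)+b_n^m$, so the requirements $N\to\infty$ and $\eta_n\to0$ together amount to
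\[
nb_n^{\max\{m,2\}}\to\infty .
\]
Condition~(a), by comparison, reads $nb_n^{m+2}\to\infty$. For $m\ge2$, estimating the quantiles therefore places no restriction on $b_n$ beyond Assumption~\ref{as:band}.

For $b_n=n^{-1/(m+4-\gamma)}$, Theorem~\ref{thm:main} applies whenever $0\le\gamma<\min\{4,m+2\}$, whereas condition~(a) requires $\gamma<2$. The choice $\gamma=0$ gives the rate $n^{-2/(m+4)}$ found by \citet{Huang23}. Every positive $\gamma$ in this range makes the bias asymptotically negligible.

\section{Conclusions}\label{sec:concl}

The central limit theorem for the two-step estimator follows from the classical computation at a known point and one conditional second moment. The argument covers all the bandwidths of the original theorem and some smaller ones. It applies equally to any other $\sqrt n$-consistent first step that is computed from the covariates alone.

\appendix

\section{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

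\begin{proof}
Let $G_j$ be the distribution function of $X_j$, and let $\hat G_j$ be its empirical version. Since $f_X$ is bounded away from zero on a cube around $q$, there is a $c>0$ such that $G_j(q_j+t)\ge\alpha_j+ct$ and $G_j(q_j-t)\le\alpha_j-ct$ for small $t>0$. Also, $\hat q_j\le s$ if and only if $\hat G_j(s)\ge\alpha_j$. So $|\hat q_j-q_j|>t$ forces $|\hat G_j-G_j|\ge ct$ at one of the two points $q_j\pm t$. By Chebyshev's inequality, this has probability at most $1/(2nc^2t^2)$. Thus $\hat q-q=\cO_p(n^{-1/2})$, which is the claim on $\epsilon_n$.

Since $f_X$ is bounded near $q$, we have $\E M_n=n\pr\{X\in B_n\}=\cO(N)$, and so $M_n=\cO_p(N)$.

The arguments of $\bK$ in $W_i(\hat q)$ and $W_i(q)$ are at distance at most $\epsilon_n$, so $|d_i|\le L\epsilon_n$. If $\epsilon_n\le1$ and $\bX_i\notin B_n$, both weights are zero.
\end{proof}

\section{Proof of Theorem~\ref{thm:cons}}\label{app:cons}

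\begin{proof}
Let $y\in\mathcal Y\cup\{\infty\}$, with $g(x,\infty)=f_X(x)$. The variable $N^{-1}\sum_iW_i(q)\I\{Y_i\le y\}$ has mean $\int\bK(u)g(q+\delta_n\odot u,y)\dd u\to g(q,y)$, and its variance is at most $nN^{-2}\E[W_1(q)^2]=\cO(1/N)$. By Lemma~\ref{lem:weights}, with probability tending to one, replacing $q$ by $\hat q$ changes it by at most $L\epsilon_nM_n/N=o_p(1)$. Taking ratios gives $\hat F_n(y)\to F_{Y|X}(y|q)$ in probability for $y\in\mathcal Y$.

For small $t>0$, positivity of $f$ gives $F_{Y|X}(\theta-t|q)<\beta<F_{Y|X}(\theta+t|q)$. With probability tending to one, $\hat F_n$ satisfies the same inequalities, and then $|\hat Y-\theta|\le t$.
\end{proof}

\section{Proof of Lemma~\ref{lem:first}}\label{app:first}

\begin{proof}
Write $D_n=S_n(\hat q)-S_n(q)=N^{-1/2}\sum_id_i\xi_i$, and let $\cF_n=\sigma(\bX_1,\ldots,\bX_n)$. Given $\cF_n$, the $d_i$ are constants, and the $\xi_i$ are independent with means $r_n(\bX_i)$ and variances at most one. The event $\{\epsilon_n\le1\}$ has probability tending to one. On this event, Equation~\eqref{eq:lip} gives
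\begin{equation}\label{eq:key}
\E[D_n^2\,|\,\cF_n]\ \le\ \frac1N\sum_{i=1}^nd_i^2+\frac1N\Big(\sum_{i=1}^nd_i\,r_n(\bX_i)\Big)^2
\ \le\ L^2\epsilon_n^2\,\frac{M_n}N\,\big(1+M_n\rho_n^2\big).
\end{equation}
By Equation~\eqref{eq:rho}, $N\rho_n^2=\cO(1+N\dmax^2)$. Lemma~\ref{lem:weights} therefore shows that the right side is $\cO_p(\eta_n)$. For $A>0$, the conditional Markov inequality gives
\[
\pr\{D_n^2>A^2\eta_n\}\le\pr\big\{\E[D_n^2\,|\,\cF_n]>A\eta_n\big\}+1/A .
\]
Hence $D_n=\cO_p(\sqrt{\eta_n})$.
\end{proof}

\section{Proof of Lemma~\ref{lem:clt}}\label{app:clt}

\begin{proof}
Substituting $x=q+\delta_n\odot u$ and using Equation~\eqref{eq:r}, we obtain
\begin{equation}\label{eq:mean}
\E S_n(q)=\sqrt N\int\bK(u)\,(f_Xr_n)(q+\delta_n\odot u)\dd u
=\sqrt N\int\bK(u)\,h(q+\delta_n\odot u)\dd u+zf_0+o(1).
\end{equation}
Expand $h$ to second order at $q$. The constant term is zero, and the linear and mixed terms integrate to zero because $K$ is symmetric. The last integral is thus $-f_0\sum_j\delta_{n,j}^2\mu_j+o(\dmax^2)$. Hence $\E S_n(q)\to f_0(z-\sum_jc_j\mu_j)$.

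Next, $\E[\xi_1^2\,|\,\bX_1=x]=\beta(1-\beta)+(1-2\beta)r_n(x)$, which tends to $\beta(1-\beta)$ uniformly on $B_n$ by Equation~\eqref{eq:rho}. The same substitution gives
\[
\Var\big(S_n(q)\big)=\frac{\E[W_1(q)^2\xi_1^2]}{\Delta_n}-\frac{(\E S_n(q))^2}n
\ \to\ \beta(1-\beta)f_X(q)\int\bK^2(u)\dd u=f_0^2\sigma_Y^2 .
\]

We now use the following case of the Lindeberg--Feller theorem \citep[Section~3.4]{Durrett19}. If the entries in each row of a triangular array are independent, centered and bounded by a constant tending to zero, and the variances of the row sums tend to $s^2$, then the row sums converge in distribution to $\Normal(0,s^2)$. The centered summands of $S_n(q)$ are bounded by $2\|\bK\|_\infty/\sqrt N\to0$, so the lemma follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We first check that (a) and (b) imply $\eta_n\to0$. By (b), $1+N\dmax^2=\cO(\sqrt N)$. Once $\dmax\le1$, we have $\Delta_n\le\dmin$, and so $n\dmin^2\ge N\dmin$. Thus $\eta_n=\cO\big((N\dmin^2)^{-1/2}\big)$, which tends to zero by (a).

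Now assume only (b) and $\eta_n\to0$; the latter implies $n\dmin^2\to\infty$. Put $\bar\mu=\sum_jc_j\mu_j$. Lemmas~\ref{lem:first} and~\ref{lem:clt} and Slutsky's theorem give $S_n(\hat q)/f_0\Rightarrow\Normal(z-\bar\mu,\sigma_Y^2)$. This limit has no atom, so $\pr\{S_n(\hat q)=0\}\to0$. By Equation~\eqref{eq:sign}, for every $z\in\R$,
\[
\pr\big\{\sqrt N(\hat Y-\theta)\le z\big\}=\pr\{S_n(\hat q)>0\}+o(1)\ \to\ \Phi\Big(\frac{z-\bar\mu}{\sigma_Y}\Big).
\]
Hence $\sqrt N(\hat Y-\theta)\Rightarrow\Normal(\bar\mu,\sigma_Y^2)$. Since $\sqrt N\sum_j\delta_{n,j}^2\mu_j\to\bar\mu$, the theorem follows.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Adrian and Brunnermeier(2016)]{AB16}
Adrian T, Brunnermeier MK (2016) CoVaR. \emph{American Economic Review} 106(7):1705--1741.

\bibitem[Bhattacharya(1974)]{Bhattacharya74}
Bhattacharya PK (1974) Convergence of sample paths of normalized sums of induced order statistics. \emph{Annals of Statistics} 2(5):1034--1039.

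\bibitem[Bhattacharya and Gangopadhyay(1990)]{BG90}
Bhattacharya PK, Gangopadhyay AK (1990) Kernel and nearest-neighbor estimation of a conditional quantile. \emph{Annals of Statistics} 18(3):1400--1415.

\bibitem[Durrett(2019)]{Durrett19}
Durrett R (2019) \emph{Probability: Theory and Examples}, 5th ed. (Cambridge University Press).

\bibitem[Huang(2023)]{Huang23}
Huang W (2023) Estimating systemic risk within financial networks: A two-step nonparametric method. arXiv:2310.18658.

\bibitem[Huang et~al.(2022)]{HLH22}
Huang W, Lin N, Hong LJ (2022) Monte-Carlo estimation of CoVaR. arXiv:2210.06148.

\bibitem[Li and Racine(2007)]{LR07}
Li Q, Racine JS (2007) \emph{Nonparametric Econometrics: Theory and Practice} (Princeton University Press).

\bibitem[Liu and Hong(2009)]{LH09}
Liu G, Hong LJ (2009) Kernel estimation of quantile sensitivities. \emph{Naval Research Logistics} 56(6):511--525.

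\bibitem[Merai(2026)]{Merai26}
Merai ME (2026) Asymptotic distribution and variance reduction of recursive kernel conditional distribution and quantile estimators. arXiv:2612.45648.

\bibitem[Samanta(1989)]{Samanta89}
Samanta M (1989) Non-parametric estimation of conditional quantiles. \emph{Statistics \& Probability Letters} 7:407--412.

\bibitem[Serfling(1980)]{Serfling80}
Serfling RJ (1980) \emph{Approximation Theorems of Mathematical Statistics} (Wiley).

\bibitem[Stute(1984)]{Stute84}
Stute W (1984) Asymptotic normality of nearest neighbor regression function estimates. \emph{Annals of Statistics} 12(3):917--926.

\bibitem[Stute(1986)]{Stute86}
Stute W (1986) Conditional empirical processes. \emph{Annals of Statistics} 14(2):638--647.

\bibitem[van der Vaart and Wellner(2007)]{VW07}
van der Vaart AW, Wellner JA (2007) Empirical processes indexed by estimated functions. \emph{Asymptotics: Particles, Processes and Inverse Problems}, IMS Lecture Notes--Monograph Series 55, 234--252.

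\end{thebibliography}

\end{document}
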